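# On the roots of the likelihood equation for the endpoint of a distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the exponent of a distribution at its endpoint is unknown, Hall (1982) estimates the endpoint by a root of a likelihood equation formed from the $r$ largest of $n$ observations. We prove that this equation has at most $r-2$ roots, that the generalized Pareto likelihood of $r$ positive observations has at most $r-1$ local maxima, and that both bounds are attained for every $r\ge2$. The examples come from a distribution which all generalized Pareto shapes $\gamma>-1$ fit equally well. If the tail is regularly varying at the endpoint with index greater than one, and $r\to\infty$ with $r/n\to0$, then with probability tending to one there are exactly two roots. The smaller, which Hall's definition selects, is a saddle point and estimates the exponent inconsistently.

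*Key words and phrases.* Endpoint, extreme order statistics, generalized Pareto distribution, Lambert function, multiple roots, regular variation.

## 1. Introduction and summary

Let $X_{n1}\le\dots\le X_{nn}$ be the order statistics of a random sample from a distribution $F$ with finite upper endpoint $\theta$. Hall (1982) estimated $\theta$ by fitting the model $1-F(x)=c(\theta-x)^{k+1}$ to the $r$ largest observations. For known $k>0$ his likelihood equation has exactly one root. For unknown $k$ it reads

$$
\frac{r}{\sum_{j<r}\log\{1+\xi_j(t)\}}-\frac{r}{\sum_{j<r}\xi_j(t)}=1,\qquad t>X_{nn},\tag{1}
$$

where $\xi_j(t)=(X_{n,n-j+1}-X_{n,n-r+1})/(t-X_{n,n-j+1})$. A root $t$ estimates $\theta$, and $\hat k=r/\sum_{j<r}\xi_j(t)$ estimates $k$. Hall left the number of roots undetermined and chose the smallest. Our purpose is to find how much of the uniqueness survives when $k$ is unknown, and whether the choice of root matters.

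Equation (1) is also the likelihood equation of the generalized Pareto family, restricted to members with a finite endpoint. Its asymptotic theory was developed by Smith (1987), Drees, Ferreira and de Haan (2004) and Peng and Qi (2009). Zhou (2009) obtained a consistent root from the domain of attraction condition alone. Dombry, Padoan and Rizzelli (2023) proved, under a second order condition, that the global maximiser over shapes $\gamma>-\frac12$ is unique with probability tending to one. In finite samples there may be no root, or more than one; see Grimshaw (1993), Hall and Wang (1999) and the review supplementing Arendarczyk, Kozubowski and Panorska (2023). We know of no earlier determination of the greatest possible number. Unlike the Cauchy location equation studied by Reeds (1985), the equation is transcendental.

In Section 2 we show that the greatest number of roots of (1) is exactly $r-2$. Section 3 treats the full generalized Pareto family. For $r$ positive observations the greatest number of local maxima is exactly $r-1$, and the greatest number with a finite endpoint is exactly $\lfloor(r-1)/2\rfloor$. The key to these results is an explicit distribution whose profile likelihood is constant.

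Section 4 concerns the case $r\to\infty$, $r/n\to0$. Under regular variation with $k>0$ there are, with probability tending to one, just two roots. The smaller is exponentially close to $X_{nn}$ and gives $\hat k\to_p0$. Hence Theorem 6 of Hall (1982) is false for the estimator as defined there, and the larger root must be used instead. If regular variation is replaced by the assumption that the density is of exact order $(\theta-x)^k$, then along suitable sequences $r(n)$ any given number of local maxima can persist. All proofs are in Section 5.

We write $\alpha=k+1$ and $\nu=1/\alpha$, and use $\to_p$ for convergence in probability. In upper bounds, roots and zeros are counted with multiplicity.

## 2. The case $r$ fixed, and $k$ unknown

Suppose $X_{n,n-r+1}<X_{nn}$. After $c$ has been eliminated, the likelihood at a trial endpoint $t>X_{nn}$ and a trial exponent $\kappa>-1$ is proportional to

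$$
\prod_{j=1}^r\frac{(\kappa+1)(t-X_{n,n-j+1})^\kappa}{(t-X_{n,n-r+1})^{\kappa+1}}.\tag{2}
$$

Its stationary points correspond to the roots of (1). Since (2) is unbounded as $t\downarrow X_{nn}$ when $\kappa<0$, an estimate has to be sought among the local maxima.

**Theorem 1.** *Let $2\le r\le n$.*

(i) *For every sample with $X_{n,n-r+1}<X_{nn}$, equation (1) has at most $r-2$ roots, and (2) has at most $\lfloor r/2\rfloor-1$ local maxima.*

(ii) *On a nonempty open set of samples, (1) has exactly $r-2$ distinct roots.*

(iii) *There are samples for which (2) has $\lfloor r/2\rfloor-1$ local maxima, all of the same height.*

Thus four extremes are needed before a local maximum can exist, and five is the largest number which guarantees that there is at most one. By (iii), comparing heights does not always settle the choice. Different roots give different estimates of both parameters, because $\hat k$ is a strictly increasing function of $t$.

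## 3. The case $r$ fixed, and the endpoint possibly infinite

The generalized Pareto density is

$$
g(y\mid\gamma,\sigma)=\sigma^{-1}(1+\gamma y/\sigma)^{-1-1/\gamma},\qquad y\ge0,\quad \sigma+\gamma y>0,
$$

with the exponential density at $\gamma=0$. Its endpoint is finite when $\gamma<0$. Let $\mu$ be a distribution on $[0,\infty)$ whose support has a largest point $y^*\in(0,\infty)$, and put

$$
\ell_\mu(\gamma,\sigma)=\int\log g(y\mid\gamma,\sigma)\,d\mu(y),\qquad \sigma>0,\quad\sigma+\gamma y^*>0.
$$

For an empirical distribution this is the average log likelihood. The function (2) arises from the excesses $y_j=X_{n,n-j+1}-X_{n,n-r+1}$, the last of which is zero, on taking $\gamma=-1/(\kappa+1)$. In the usual analysis of exceedances all excesses are positive and $\gamma$ may have either sign.

**Theorem 2.** *Let $\mu$ be the empirical distribution of $r\ge2$ positive numbers.*

(i) *The function $\ell_\mu$ has at most $2r-2$ stationary points and at most $r-1$ local maxima. At most $\lfloor(r-1)/2\rfloor$ of the local maxima have $\gamma<0$.*

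(ii) *Let $s$ be an integer with $0\le s\le(r-1)/2$. On a nonempty open set of samples, $\ell_\mu$ has exactly $r-1$ local maxima and $r-1$ saddle points, and $\gamma$ is negative at $s$ of the maxima and positive at the rest.*

A numerical method which examines a fixed number of roots therefore cannot list all local maxima for all sample sizes. This remains so in the heavy tailed family $\gamma>0$, as the case $s=0$ shows.

The extremal samples are discrete approximations to the distribution in the first part of the next theorem.

**Theorem 3.** (i) *Let $U$ be uniform on $(0,\pi)$, and let $\mu$ be the distribution on $(0,e)$ of*

$$
Y=\frac{\sin U}{U}\,e^{U\cot U}.\tag{3}
$$

*Then for every $\gamma>-1$,*

$$
\max_\sigma\ell_\mu(\gamma,\sigma)=\ell_\mu(\gamma,e^{-\gamma})=-1.
$$

*Apart from changes of scale, this is the only distribution with bounded support for which $\ell_\mu$ has a stationary point that is not isolated.*

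(ii) *Given distinct numbers $\gamma_1,\dots,\gamma_m>-1$, there is a distribution $\mu$ on $m+1$ positive points for which the local maxima of $\ell_\mu$ are precisely the points $(\gamma_i,e^{-\gamma_i})$, and all have the same height. Fewer positive points do not suffice.*

The weights in (ii) may be unequal. The difficulty in Theorems 1 and 2 is that a sample has equal weights.

The expression (3) is known in the theory of the Lambert function. We shall use the formula $E(Y^j)=j^j/j!$, conjectured by Nuttall and proved by Bouwkamp (1986). The resulting integral representation of the Lambert function appears in Kalugin, Jeffrey and Corless (2011) and Mező (2020). The contribution here is its connection with the likelihood.

## 4. The case $r\to\infty$

Under regular variation the roots have a simple limiting pattern. No second order condition is required, and $F$ need not be continuous.

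**Theorem 4.** *Suppose $1-F(\theta-x)$ is regularly varying with index $k+1$ as $x\downarrow0$, where $k>0$. Let $r\to\infty$ and $r/n\to0$. With probability tending to one, (1) has exactly two roots $\hat\theta_-<\hat\theta_+$, the smaller giving a saddle point of (2) and the larger a local maximum. If $\hat k_-$ and $\hat k_+$ are the associated exponents, then*

$$
\hat k_+\to_pk,\qquad\frac{\hat\theta_+-\theta}{\theta-X_{n,n-r+1}}\to_p0,
$$

*whereas*

$$
\frac1r\log\hat k_-\to_p-(1-\nu),\qquad\frac1r\log\frac{\hat\theta_--X_{nn}}{\theta-X_{nn}}\to_p-(1-\nu).\tag{4}
$$

A saddle point accompanying the local maximum is familiar from the Weibull model (Rockette, Antle and Klimko, 1974), but we have not seen its consequence for Hall's definition recorded. Under the conditions of his Theorem 6, $n^\nu(\theta-X_{nn})$ has a strictly positive weak limit. By (4), $n^\nu(\theta-\hat\theta_-)$ has the same limit. So the normalised errors of the smallest root and of its exponent, stated there to be asymptotically normal, both diverge to $-\infty$ in probability.

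The repair is simple. Hall's argument produces a root whose error is $o_p(n^{-\nu})$ and derives the normal limits for such a root. The step which fails is its identification with the smallest root. By Theorem 4 it is $\hat\theta_+$, with probability tending to one.

Our last result shows that two-sided bounds on the density cannot replace regular variation in Theorem 4.

**Theorem 5.** *Let $k>0$ and $\varepsilon>0$, and let $k_1,\dots,k_m$ be distinct positive numbers. There is a density $f(x)=x^kL(x)$ on $(0,1)$, with $L$ smooth and bounded away from zero and infinity, which has the following property. Suppose $\theta-X$ has density $f$, and let $\rho_n\to\infty$ with $\rho_n/n\to0$. Then for some integers $r\asymp\rho_n$ and some $\delta>0$, with probability tending to one:*

(i) *equation (1) has exactly $2m$ roots;*

(ii) *exactly $m$ of them give local maxima, and their exponents lie within $\varepsilon$ of $k_1,\dots,k_m$ respectively;*

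(iii) *every root exceeds $\theta+\delta(r/n)^\nu$.*

Here $\theta-X_{nn}=O_p(n^{-\nu})$. In this example, therefore, every rule for selecting a root gives a slower rate than the sample maximum.

## 5. Proofs

We first reduce the problem to one variable, as in Grimshaw (1993). For $\mu$ as in Section 3 and $z<1/y^*$, define

$$
S(z)=-\int\log(1-zy)\,d\mu,\qquad A(z)=\int\frac{d\mu}{1-zy},\qquad B(z)=\int\frac{d\mu}{(1-zy)^2},
$$

$$
\Phi(z)=z^{-1}S(z)e^{-S(z)},\qquad G(z)=1-S(z)-1/A(z).
$$

These functions are analytic, the singularity of $\Phi$ at zero being removable, and $\Phi>0$. With $z=-\gamma/\sigma$ we have $\ell_\mu=-\log\sigma-S/(z\sigma)+S$. For fixed $z$ the only stationary point in $\sigma$ is the maximum, at which

$$
\sigma=S(z)/z,\qquad\gamma=-S(z),\qquad\ell_\mu=-1-\log\Phi(z).\tag{5}
$$

So stationary points of $\ell_\mu$ correspond to zeros of $\Phi'$. Local maxima of $\ell_\mu$ correspond to local minima of $\Phi$, and strict local maxima of $\Phi$ give saddle points. Since $zS'=A-1$ and $zA'=B-A$,

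$$
G=\frac{zS}{A\Phi}\,\Phi',\qquad zA^2G'=B-q(A),\quad\text{where } q(a)=a^3-a^2+a.\tag{6}
$$

The factor $zS$ is positive except for a double zero at the origin. If $\mu$ has an atom at $y^*$, then $\Phi\to0$ as $z\uparrow1/y^*$. In that case every local minimum of $\Phi$ is followed by a local maximum before any further local minimum.

For (1) and (2), let $\mu$ be the empirical distribution of the $r$ excesses and put $z=1/(t-X_{n,n-r+1})$. Then $1+\xi_j=(1-zy_j)^{-1}$. Equation (1) becomes $G(z)=0$ with $0<z<1/y^*$, and $\hat k=1/\{A(z)-1\}$.

Let $T(z)=\sum_{j\ge1}j^{j-1}z^j/j!$ be the principal solution of $Te^{-T}=z$, so that $W(x)=-T(-x)$ is the Lambert function. We use the following facts from Corless et al. (1996).

The function $T$ is analytic off $[1/e,\infty)$ and maps $(-\infty,1/e)$ increasingly onto $(-\infty,1)$. It extends continuously to the closed upper half plane, where $|T(z)|\to\infty$ as $|z|\to\infty$, and it continues analytically from above across $(1/e,\infty)$. As $u$ increases from $0$ to $\pi$, the point $\tau(u)=(u/\sin u)e^{-u\cot u}$ increases from $1/e$ to $\infty$, and the boundary value of $T$ there is $u\cot u+iu$. Finally, Lagrange inversion gives

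$$
H(z):=e^{-rT(z)}=\{z/T(z)\}^r=-r\sum_{j\ge0}(j-r)^{j-1}\frac{z^j}{j!},\qquad|z|<1/e.\tag{7}
$$

For $r\ge2$ the coefficient of $z^r$ in (7) vanishes, and all later coefficients are negative. Let $Q$ be the polynomial of degree $r-1$ formed by the terms with $j<r$.

**Proof of Theorem 1.** We need two lemmas.

**Lemma 1.** (a) *$H-Q$ changes sign at least $r-2$ times on $(-\infty,0)$.*

(b) *$Q$ has $r-1$ simple zeros in $(1/e,\infty)$.*

The polynomial $Q(-x)$ is the partition function of unit hard rods on a circle of length $r$, and the zeros for hard rods are a classical subject in statistical mechanics (Hauge and Hemmer, 1963). We prove what we need directly.

*Proof.* (a) Put $\Delta(x)=H(-x)-Q(-x)$. Then $\Delta(x)=O(x^{r+1})$ as $x\to0$, and $\Delta(x)\sim(x/\log x)^r$ as $x\to\infty$. For $0<\eta<1$ and $p=r+\eta$, let

$$
J(\eta)=\int_0^\infty x^{-p-1}\Delta(x)\,dx.
$$

Let $\mathcal C$ be the contour which comes from $+\infty$ along the real axis, makes a small positive circuit of the origin, and returns. The argument increases from $0$ to $2\pi$ along it. The image $\mathcal C'$ of $\mathcal C$ under $x=we^w$ is a contour of the same kind, and $\int_{\mathcal C'}x^{j-p-1}dx=0$ for $j<p$. Hence

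$$
(e^{-2\pi ip}-1)J(\eta)=\int_{\mathcal C'}x^{-p-1}e^{rW(x)}dx=\int_{\mathcal C}w^{-p-1}(1+w)e^{-\eta w}dw.
$$

By Hankel's formula for the gamma function,

$$
J(\eta)=\Gamma(-p)\eta^p+\Gamma(1-p)\eta^{p-1}=-r\,\Gamma(-p)\eta^{p-1}.
$$

The pole of $\Gamma$ at $-r$ is simple, so $J(\eta)=O(\eta^{r-2})$ as $\eta\downarrow0$.

We also have $J(\eta)=\int e^{-\eta s}h(s)\,ds$, where $h(s)=e^{-rs}\Delta(e^s)$ is $O(e^s)$ at $-\infty$ and $O(s^{-r})$ at $+\infty$. Thus $J$ has $r-2$ continuous derivatives on $[0,\frac12]$, and it follows that

$$
\int s^jh(s)\,ds=0,\qquad0\le j\le r-3.
$$

If $h$ had fewer than $r-2$ sign changes, some polynomial of degree at most $r-3$ would have the sign of $h$ wherever $h\ne0$. This contradicts the last display.

(b) Choose distinct negative zeros $v_1,\dots,v_{r-2}$ of $H-Q$. Put $t_0=1/e$ and $t_j=\tau(j\pi/r)$ for $1\le j<r$, and define

$$
\omega(z)=z^{r+1}\prod_{i=1}^{r-2}(z-v_i),\qquad\Pi(z)=\prod_{j=1}^{r-1}(t_j-z),\qquad R=\frac{(Q-H)\Pi}{\omega}.
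$$

The function $R$ is analytic in the upper half plane and continuous on its closure. It tends to zero at infinity because $H(z)=o(|z|^r)$. It is real on $(-\infty,1/e]$, while at $z=\tau(u)$,

$$
\operatorname{Im}R=|H|\sin(ru)\,\Pi/\omega\ge0,
$$

with equality only at the $t_j$. By the minimum principle, $\operatorname{Im}R>0$ in the open half plane.

For $1\le j<r$, the function $R$ continues analytically across $t_j$ and vanishes there. Hopf's boundary lemma gives $\operatorname{Re}R'(t_j)>0$. Now

$$
R'(t_j)=\{Q(t_j)-H(t_j)\}\Pi'(t_j)/\omega(t_j),
$$

where $\omega(t_j)>0$, and both $\Pi'(t_j)$ and $H(t_j)$ are real with sign $(-1)^j$. Therefore $(-1)^jQ(t_j)>|H(t_j)|>0$. Also $Q(t_0)\ge H(t_0)>0$ by (7). So $Q$ has a zero in each of the $r-1$ intervals $(t_{j-1},t_j)$. ∎

**Lemma 2.** *Let $\mu$ be the empirical distribution of $r\ge2$ nonnegative numbers $y_j$, of which $d\ge1$ are positive. The number of zeros of $G$ in $(0,1/y^*)$ is at most $r-2$ if $d<r$, and at most $r-1$ if $d=r$.*

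*Proof.* We compare the successive derivatives of $H$ with those of

$$
P(z)=\prod_{j=1}^r(1-zy_j)=e^{-rS(z)},
$$

a polynomial of degree $d$ whose zeros are all positive.

On $(0,1/e)$ we have $(-1)^iQ^{(i)}\ge0$ by Lemma 1(b), and every derivative of $Q-H$ is positive by (7). Consequently, on this interval,

$$
H^{(i)}<0\quad\text{if $i$ is odd, or if $i\ge r$.}\tag{8}
$$

In particular the derivatives of even order are decreasing. Each of the nested sets

$$
I_j=\{w\in(0,1/e):(-1)^iH^{(i)}(w)>0\text{ for }0\le i\le j+1\}
$$

is therefore an open interval, possibly empty, and $I_0=(0,1/e)$.

Define

$$
b_j(z)=-zP^{(j+1)}(z)/P^{(j)}(z),\qquad\beta_j(w)=-wH^{(j+1)}(w)/H^{(j)}(w).
$$

For $j<d$ the zeros of $P^{(j)}$ are positive, and the least of them, $\zeta_j$, is nondecreasing in $j$. Since $b_j(z)=\sum z/(\zeta-z)$, summed over the zeros $\zeta$ of $P^{(j)}$, the function $b_j$ has positive derivative on $(0,\zeta_j)$ and maps this interval onto $(0,\infty)$. Also $b_d=0$.

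On $I_j$ we have $\beta_j>0$. For $j<d$ we may thus define analytic functions $z_j$ and $x_j$ on $I_j$ by

$$
b_j(z_j(w))=\beta_j(w),\qquad0<z_j(w)<\zeta_j,\qquad x_j(w)=\log\{z_j(w)/w\}.
$$

Let $N_j$ be the number of zeros of $x_j'$ in $I_j$. Logarithmic differentiation gives $zb_j'/b_j=1+b_j-b_{j+1}$, and likewise for $\beta_j$. Hence

$$
wx_j'(w)=\frac{b_{j+1}(z_j)-\beta_{j+1}(w)}{z_jb_j'(z_j)/b_j(z_j)},\tag{9}
$$

where the denominator is positive.

Suppose $j\le d-2$. At a zero of $x_j'$ we have $\beta_{j+1}(w)=b_{j+1}(z_j)>0$, so all these zeros lie in $I_{j+1}$. On $I_{j+1}$ the numerator in (9) equals $b_{j+1}(z_j)-b_{j+1}(z_{j+1})$, and both arguments lie in $(0,\zeta_{j+1})$, where $b_{j+1}'>0$. It follows that

$$
x_j'=\phi\,(x_j-x_{j+1})\quad\text{on }I_{j+1},
$$

for a positive analytic function $\phi$. If $K'=\phi$, then

$$
\{e^{-K}(x_j-x_{j+1})\}'=-e^{-K}x_{j+1}'.
$$

Rolle's theorem now yields $N_j\le N_{j+1}+1$.

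For $j=d-1$, (9) shows that the zeros of $x_j'$ are those of $H^{(d+1)}$ in $I_{d-1}$. By (8) there is at most one, and there is none if $d\ge r-1$. So $N_0\le d$ always, and $N_0\le d-1$ if $d\ge r-1$.

Finally, $b_0=r(A-1)$ and $\beta_0=rwT'=rT/(1-T)$. Thus $z_0$ maps $(0,1/e)$ onto $(0,1/y^*)$ with positive derivative, and $1-1/A(z_0)=T(w)$. This gives

$$
G(z_0(w))=T(w)-S(z_0(w)),\qquad\frac{d}{dw}G(z_0(w))=-\{A(z_0)-1\}x_0'(w).
$$

Hence $G'$ has $N_0$ zeros in $(0,1/y^*)$. Since $G(0)=0$, the function $G$ has at most $N_0$ zeros there. ∎

In Theorem 1 one excess is zero, so Lemma 2 gives the bound $r-2$. Each local minimum of $\Phi$ is followed by a local maximum, which proves the rest of (i).

For the examples, take $0<a_1\le\dots\le a_{r-1}<\eta$. Let $P$ be the polynomial of degree at most $r-1$ which interpolates $H$ at $0,a_1,\dots,a_{r-1}$, with derivatives matched at repeated nodes. As $\eta\to0$, $P$ converges to the Taylor polynomial $Q$. By Lemma 1(b), for small $\eta$ we have

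$$
P(z)=\prod_{j<r}(1-zy_j),\qquad e>y_1>\dots>y_{r-1}>0.
$$

Use these numbers, with $y_r=0$, as the excesses. At each $a_i$ we have $S=T$, and so $\Phi=1$.

If the $a_i$ are distinct, $\Phi'$ has a zero in each of the $r-2$ gaps between them. By (i) these zeros are simple and there are no other positive zeros. Simple zeros persist under small changes of the sample, and (ii) follows.

For (iii), take $\lfloor r/2\rfloor-1$ double nodes and one larger simple node. When $r$ is odd, add one smaller simple node. For $0<z<1/e$ the interpolation error is

$$
H(z)-P(z)=\frac{H^{(r)}(\tilde z)}{r!}\,z\prod_i(z-a_i),\qquad\text{for some }\tilde z\in(0,1/e).
$$

By (8) this is positive on both sides of each double node. There $T<S<1$, and so $\Phi>1$, because $se^{-s}$ increases for $s<1$. Each double node is therefore a local minimum of $\Phi$ with value 1. ∎

**Proof of Theorem 2.** The bound on the total number of stationary points does not require equal weights.

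**Lemma 3.** *If $\mu$ is supported on $d$ positive points, then $\Phi'$ has at most $2d-2$ zeros in $(-\infty,1/y^*)$, and $\Phi$ has at most $d-1$ local minima. Moreover $\Phi\to\infty$ as $z\to-\infty$.*

*Proof.* Let the points be $y_1,\dots,y_d$. The rational function

$$
A^2G'=A'-A^2(A-1)/z
$$

has no pole at zero and is $O(z^{-2})$ at infinity. It therefore equals $N(z)/\prod_i(1-zy_i)^3$, where $N$ is a polynomial of degree at most $3d-2$.

Near each pole $1/y_i$ the function is asymptotic to $-A^3/z$. It thus tends to $-\infty$ from the left and to $+\infty$ from the right. So $N$ vanishes in each of the $d-1$ intervals between consecutive poles, which leaves at most $2d-1$ zeros in $(-\infty,1/y^*)$.

It follows that $G$ has at most $2d$ zeros in this interval, and by (6) that $\Phi'$ has at most $2d-2$. At most half of these are local minima. Lastly, as $z\to-\infty$ we have $S\to-\infty$ and $e^{-S}/|z|\to\exp\int\log y\,d\mu>0$, so $\Phi\to\infty$. ∎

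Part (i) follows from Lemma 3 and the case $d=r$ of Lemma 2, since $\gamma<0$ corresponds to $z>0$.

For (ii), choose distinct nonzero numbers $a_1,\dots,a_r$, exactly $2s+1$ of them positive, such that

$$
(-1)^{r+1}\sum a_i>0.
$$

This is possible because either both signs occur among the $a_i$, or $r=2s+1$ is odd. Let $P$ be the polynomial of degree at most $r$ which interpolates $H$ at $0,\eta a_1,\dots,\eta a_r$. Since (7) has no term in $z^r$, we again have $P\to Q$ as $\eta\downarrow0$. The coefficient of $z^r$ in $P$ is the divided difference of $H$ at the nodes, which by (7) equals

$$
-\frac{r}{(r+1)!}\,\eta\sum a_i+O(\eta^2).
$$

For small $\eta$ it has sign $(-1)^r$. Write $P(z)=\prod_{j\le r}(1-zy_j)$. By Lemma 1(b), $r-1$ of the $y_j$ lie in $(0,e)$. The remaining one is real and tends to zero, and the sign of the leading coefficient shows that it is positive. We take the $y_j$ as our sample.

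The function $H-Q$ is positive near $-\infty$. By Lemma 1(a) we may fix $r-1$ negative points at which it alternates in sign, being positive at the leftmost. For small $\eta$ these points lie to the left of all the nodes, and $H-P$ has the same signs at them. But $H-P$ is negative near $-\infty$, because $H(z)=o(|z|^r)$. So $H-P$ has at least $r-1$ zeros to the left of the nodes.

Together with the $\eta a_i$, this gives nonzero points $v_1<\dots<v_{2r-1}$ at which $\Phi=1$. Exactly the last $2s+1$ are positive. Each of the $2r-2$ gaps contains a zero of $\Phi'$. By Lemma 3 these zeros are simple and there are no others, and the first is a minimum.

The minima of $\Phi$ therefore lie in the intervals $(v_{2i-1},v_{2i})$, $1\le i\le r-1$, and the other zeros of $\Phi'$ are maxima. Of these intervals, $s$ lie to the right of the origin and the rest to the left. The configuration persists under small changes of the sample, since the zeros are simple and their number cannot increase. ∎

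**Proof of Theorem 3.** (i) The formula $E(Y^j)=j^j/j!$ gives $S(z)=\sum_{j\ge1} E(Y^j)z^j/j=T(z)$ near zero, and hence for all $z<1/e$. Thus $\Phi\equiv1$. By (5), $\ell_\mu\le-1$, with equality when $\gamma=-T(z)$ and $\sigma=T(z)/z=e^{-\gamma}$. These values of $\gamma$ fill $(-1,\infty)$.

Conversely, a stationary point that is not isolated forces the analytic function $\Phi$ to equal a constant $C>0$. Then $S(z)=T(Cz)$ near zero. So $\mu$ has the moments of $CY$, and these determine it.

(ii) We use the existence of lower principal representations (Karlin and Studden, 1966, Chapter II). Suppose that no nontrivial linear combination of $2m+2$ continuous functions on a compact interval has more than $2m+1$ distinct zeros. Then for any finite measure with infinite support in the interval, there is a measure with exactly $m+1$ atoms, all interior, which gives each function the same integral.

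Put $z_i=-\gamma_ie^{\gamma_i}$, labelled so that $z_1<\dots<z_m$, and choose $z_{m+1}\in(z_m,1/e)$. Let $\Lambda(z,y)=-z^{-1}\log(1-zy)$, with $\Lambda(0,y)=y$. Consider on $[0,e]$ the functions

$$
1,\qquad\Lambda(z_i,y)\quad(i\le m+1),\qquad\partial_z\Lambda(z_i,y)\quad(i\le m).
$$

Apart from the constant, their derivatives in $y$ are $(1-z_iy)^{-1}$ and $y(1-z_iy)^{-2}$. These are linearly independent. Over the denominator $(1-z_{m+1}y)\prod_{i\le m}(1-z_iy)^2$, any combination of them has a numerator of degree at most $2m$. The condition on zeros follows by Rolle's theorem.

Apply the representation to the distribution of (3). We obtain a probability distribution on $m+1$ points of $(0,e)$ for which $\Phi(z_i)=1$ when $i\le m+1$, and $\Phi'(z_i)=0$ when $i\le m$. There is a further zero of $\Phi'$ in each interval $(z_i,z_{i+1})$. By Lemma 3 these $2m$ zeros are simple, there are no others, and the first is a minimum.

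The local minima of $\Phi$ are thus exactly $z_1,\dots,z_m$, and (5) gives the stated maxima. Lemma 3 also shows that $m+1$ points are necessary. ∎

**Proof of Theorem 4.** Put $D_j=\theta-X_{n,n-j+1}$ and $V_j=D_j/D_r$. We rescale the excesses to $y_j=1-V_j$, so that

$$
t-\theta=D_r(z^{-1}-1).\tag{10}
$$

The variable $1/(\theta-X)$ has a regularly varying tail of index $-\alpha$. Three standard consequences are as follows (Mason, 1982; Resnick, 2007, Chapters 4 and 6).

(a) The empirical distribution of the $y_j$ converges weakly, in probability, to the distribution $\mu_0$ with density $\alpha(1-y)^{\alpha-1}$ on $(0,1)$.

(b) Hill's estimator is consistent, that is, $S(1)=-r^{-1}\sum\log V_j\to_p\nu$.

(c) For fixed $j\ge2$, $(D_1/D_j)^\alpha$ converges in distribution to Beta$(1,j-1)$.

We first study the limiting functions, marked by a subscript 0. Integration by parts gives $(1-z)A_0=1-\alpha S_0$, so that $\alpha S_0<1$ on $(0,1)$. Let

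$$
\psi=(1-z)A_0G_0=(1-\alpha S_0)(1-S_0)-(1-z).
$$

Since

$$
\Phi_0'(0)=\frac1{(\alpha+1)(\alpha+2)}-\frac1{(\alpha+1)^2}<0,
$$

(6) shows that $\psi$ is negative just to the right of zero. At a zero of $\psi$ in $(0,1)$ we would have $z=S_0(1+\alpha-\alpha S_0)$ and $zS_0'=S_0/(1-S_0)$. These give

$$
\psi'=1-S_0'(1+\alpha-2\alpha S_0)=S_0'S_0(\alpha S_0-1)<0,
$$

which is impossible at the first such zero. Hence $\Phi_0'<0$ on $[0,1)$.

As $z\uparrow1$ we have $S_0\uparrow\nu$ and $A_0\uparrow a_0=1/(1-\nu)$. The limit of $B_0$ exceeds $q(a_0)$. Indeed it is infinite for $\alpha\le2$, and otherwise equals

$$
a_0^2+\frac{\alpha}{(\alpha-2)(\alpha-1)^2}>a_0^2+\frac{\alpha}{(\alpha-1)^3}=q(a_0).
$$

We may therefore choose $M>a_0$ and $z_*<1$, as close as we wish to $a_0$ and 1, such that $B_0(z_*)>q(M)$.

Next we separate the contribution of the largest observation. Write

$$
S(z)=r^{-1}\log w(z)+\tilde S(z),\qquad w(z)=(1-zy_1)^{-1}.
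$$

For $0<z<1/y_1$ we have $w/r\le A\le w$. For $j\ge2$ we also have $1-zy_j\ge y_1-y_j=V_j(1-D_1/D_j)$. Hence, for fixed $j_0\ge2$ and large $n$,

$$
\tilde S(z)\le S(1)-\frac{j_0}{r}\log(1-D_1/D_2)-\log(1-D_1/D_{j_0}).
$$

Using (b) and (c), and then letting $j_0\to\infty$, we obtain

$$
\sup_{0<z<1/y_1}\tilde S(z)\le\nu+o_p(1).\tag{11}
$$

The functions $A$, $B$ and $q$ are increasing, and $A\to\infty$ as $z\uparrow1/y_1$. By (a), the functions $S$, $A$, $B$ and $\Phi'$ converge in probability, uniformly on $[0,z_*]$. With probability tending to one, then, $A(z_*)<M$ and the following four statements hold.

1. On $(0,z_*]$ we have $G<0$, because $\Phi'<0$ there.
2. Where $z\ge z_*$ and $A\le M$, we have $B\ge B(z_*)>q(M)\ge q(A)$. Thus $G'>0$ by (6).
3. Where $M\le A\le r+1$, we have $G>0$. Indeed (11) gives, uniformly there, $G\ge1-\nu-M^{-1}-r^{-1}\log\{r(r+1)\}-o_p(1)$, and $M^{-1}<1-\nu$.
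4. Where $A\ge r+1$, we have $B\le rA^2\le A^2(A-1)<q(A)$. Thus $G'<0$.

Since $G\to-\infty$ as $z\uparrow1/y_1$, there are exactly two positive zeros. The first, $z_+$, lies in the second region and is a minimum of $\Phi$. The other, $z_-$, lies in the fourth region and is a maximum. By (10) they correspond to $\hat\theta_+$ and $\hat\theta_-$ respectively.

We have $z_*<z_+<1/y_1$ and $A(z_*)<A(z_+)<M$, while $y_1\to_p1$. Letting $M\downarrow a_0$ and $z_*\uparrow1$ gives $z_+\to_p1$ and $A(z_+)\to_pa_0$. This proves the assertions about the larger root, because $1/(a_0-1)=k$.

At $z_-$ we have $S=1-1/A\to_p1$. Also $\tilde S(z_-)\ge\tilde S(z_*)\to_pS_0(z_*)$, and this limit is arbitrarily close to $\nu$. Together with (11), this shows that $\tilde S(z_-)\to_p\nu$. Therefore

$$
r^{-1}\log w(z_-)\to_p1-\nu.
$$

The first limit in (4) follows from $w/r\le A\le w$ and $\hat k_-=1/\{A(z_-)-1\}$.

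The same reasoning gives $\tilde S(1)\to_p\nu$, and so $-r^{-1}\log V_1=S(1)-\tilde S(1)\to_p0$. The second limit in (4) now follows from the identity

$$
\frac{\hat\theta_--X_{nn}}{\theta-X_{nn}}=\frac{y_1}{V_1\{w(z_-)-1\}}.\qquad∎
$$

**Proof of Theorem 5.** Take the distribution $\mu$ constructed for Theorem 3(ii), with $\gamma_i=-1/(k_i+1)$. For this distribution $\Phi'$ has exactly $2m$ zeros, all simple and positive. Choose $z^*\in(0,1/y^*)$ with $S(z^*)>1$. Since $G<0$ wherever $S\ge1$, all the zeros lie below $z^*$. After a change of scale we may assume that $y^*<1$ and $z^*<1$.

For distributions on $[0,1]$, weak convergence implies uniform convergence of $S$, $\Phi'$ and $\Phi''$ on $[0,z^*]$. So $\mu$ has a weakly open neighbourhood $\mathcal N$ throughout which $S(z^*)>1$ and $G$ has exactly $2m$ positive zeros, all below $z^*$. We may also require that exactly $m$ of them are minima of $\Phi$, with exponents $1/S-1$ within $\varepsilon$ of the $k_i$.

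Choose a smooth density $h$, with compact support in $(0,1)$, such that the distribution with density $h(1-y)$ lies in $\mathcal N$. For $\lambda>0$ below the support of $h$, define $L$ on $(0,\infty)$ by

$$
L(x)=C_\lambda\{x^{-k}h(x)+\lambda\}\quad(\lambda<x\le1),\qquad L(\lambda x)=L(x),
$$

where $C_\lambda$ makes $f(x)=x^kL(x)$ a density on $(0,1)$. The function $L$ is smooth and bounded away from zero and infinity. The mass of $(0,\lambda)$ is $\lambda^\alpha$, so $C_\lambda\to1$ and $\int|f-h|\to0$ as $\lambda\to0$. Fix $\lambda$ so small that the distribution with density $f(1-y)$ lies in $\mathcal N$.

Now choose integers $i=i(n)\to\infty$ with $n\lambda^{i\alpha}\asymp\rho_n$, and put $r=\lceil n\lambda^{i\alpha}\rceil$. We use the notation of the preceding proof. For each $x>0$, the relation $L(\lambda x)=L(x)$ and Chebyshev's inequality give

$$
r^{-1}\#\{j\le n:D_j\le\lambda^ix\}\to_p\int_0^xu^kL(u)\,du.
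$$

The limit is continuous and strictly increasing, and equals 1 at $x=1$. Hence $D_r/\lambda^i\to_p1$, and the empirical distribution of $y_1,\dots,y_r$ converges weakly, in probability, to the distribution with density $f(1-y)$. It therefore lies in $\mathcal N$ with probability tending to one, which proves (i) and (ii).

On that event, (10) shows that every root satisfies $t-\theta>D_r(1/z^*-1)$. Since $\lambda^i\sim(r/n)^\nu$, part (iii) follows. ∎
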